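# A Short Proof of the Sure Screening Property of Henze-Zirkler Feature Screening

Claude

*Autonomous unpublished manuscript*

## Abstract

Xue and Liang (2017) screen ultrahigh-dimensional features by applying the Henze-Zirkler statistic to truncated normal scores, and they show that this method has the sure screening property. We give a short, self-contained proof of their theorem. The error of the statistic is bounded by a constant times the sum of the truncation level and the uniform error of one bivariate empirical distribution function. After that, only Hoeffding's inequality for a binomial proportion is needed. The argument also gives more than the original theorem. For independent and identically distributed observations with continuous margins, sure screening holds when the signals are at least $2cn^{-\kappa}$ with $0\le\kappa<1/2$, the threshold is $cn^{-\kappa}$, the truncation level is $o(n^{-\kappa})$, and the dimension is $O(\exp(n^\tau))$ with $\tau<1-2\kappa$. The original ranges are $\kappa<1/4$ and $\tau<(1-4\kappa)/3$. The smoothing parameter may depend on $n$ in any way.

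**Keywords:** Empirical Copula; Henze-Zirkler's Test; Hoeffding's Inequality; Nonparanormal Transformation; Sure Independence Screening

## 1 Introduction

When predictors far outnumber observations, variable selection is usually preceded by a screening step, which discards the predictors that show little marginal association with the response. The basic guarantee for such a step is the sure screening property of Fan and Lv (2008): with probability tending to one, no active predictor is lost. Zhu et al. (2011) and Li et al. (2012) developed screening methods that need no parametric regression model. Xue and Liang (2017) proposed Henze-Zirkler sure independence screening (HZ-SIS), which needs no tail conditions either. It replaces each variable by the truncated normal scores of Liu et al. (2009). It then uses the statistic of Henze and Zirkler (1990) to measure how far each transformed predictor-response pair is from a standard bivariate Gaussian.

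The proof of Xue and Liang (2017) compares the estimated scores with the true ones. This is laborious because the Gaussian quantile function is unbounded and steep near 0 and 1. They introduce an oracle statistic, expand a difference of squared distances into ten terms, and treat central and extreme observations separately. They then combine Gaussian tail and quantile estimates with Hoeffding's inequality, the Dvoretzky-Kiefer-Wolfowitz inequality and an inequality for U-statistics. Powers of the smoothing parameter $\beta$ are absorbed into the constants, so the argument treats $\beta$ as fixed, although its recommended value grows like $n^{1/6}$.

We know of no other published proof of this theorem, but sharper results on normal scores have since appeared. Mai et al. (2023) proved uniform convergence of the normal score transformation when $\log p=o(n/\log n)$. Zhao (2026) bounded the Euclidean error of a column of scores, using Gaussian concentration and results on Gaussian empirical measures. Cheng et al. (2026) established sure screening for a Wasserstein analogue of HZ-SIS. An estimate of the score error could replace part of the original argument. However, that route needs both the proof of the estimate and a concentration bound for the oracle statistic, and it brings in the Lipschitz constant of the kernel, which is proportional to $\beta$. Póczos et al. (2012) analyzed kernel statistics of ranks directly, but they assumed a kernel that is uniformly Lipschitz on the unit cube. The Henze-Zirkler kernel loses this property when it is composed with the Gaussian quantile function.

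In this article, we prove the theorem without estimating the error of the scores. Each factor of the Gaussian kernel has total variation 2, whatever the value of $\beta$. Hence the error of the statistic is controlled by a uniform distance between distribution functions, and this distance is unchanged by the Gaussian quantile transformation. No oracle statistic, tail splitting or Gaussian quantile estimate is needed.

The tools are classical, and our contribution is their use for this theorem. Integration by parts against a distribution function underlies the Koksma-Hlawka inequality (Hlawka, 1961). It was applied to multivariate rank statistics by Fermanian et al. (2004) and Radulović et al. (2017). Roy et al. (2017) treated a Gaussian-kernel dependence measure as a functional of the empirical copula under the uniform norm. Our last two steps are quantitative forms of the standard arguments for the uniform consistency of the empirical copula (see Deheuvels, 1979) and for the Glivenko-Cantelli theorem.

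Section 2 recalls the method and derives its sure screening property from a finite-sample bound. Section 3 discusses the default tuning parameters. The Appendix proves the finite-sample bound.

## 2 Robust Feature Screening

### 2.1 Henze-Zirkler Sure Independence Screening

Let $(x_{1i},\dots,x_{pi},y_i)$, $i=1,\dots,n$, be independent copies of $(X_1,\dots,X_p,Y)$, whose law may depend on $n$. The marginal CDFs $F_1,\dots,F_p,F_y$ are assumed to be continuous. The active set $D$ consists of the indices $k$ for which the conditional law of $Y$ given all predictors depends on $X_k$. Write $\Phi$ for the standard Gaussian CDF and $G$ for the law $N_2(\mathbf 0,I_2)$.

Given a truncation parameter $\delta_n\in(0,1/2]$ and a smoothing parameter $\beta>0$, the method has three steps.

1. For each empirical marginal CDF $\hat F$, put $\tilde F=\min\{\max\{\hat F,\delta_n\},1-\delta_n\}$, and form the scores
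$$
\tilde{\mathbf z}_{ki}=\big(\Phi^{-1}(\tilde F_k(x_{ki})),\ \Phi^{-1}(\tilde F_y(y_i))\big).
$$

2. For each $k$, compute
$$
\tilde\omega_k^*=\frac1{n^2}\sum_{i,j=1}^n e^{-\frac{\beta^2}{2}\|\tilde{\mathbf z}_{ki}-\tilde{\mathbf z}_{kj}\|^2}
-\frac{2}{n(1+\beta^2)}\sum_{i=1}^n e^{-\frac{\beta^2}{2(1+\beta^2)}\|\tilde{\mathbf z}_{ki}\|^2}
+\frac1{1+2\beta^2}. \tag{1}
$$

3. Keep the predictors in $\hat D=\{k:\tilde\omega_k^*>cn^{-\kappa}\}$, where $c$ and $\kappa$ are the constants in (C1) below.

Xue and Liang (2017) recommend $\beta=(1.25n)^{1/6}/\sqrt2$ and use
$$
\delta_n=\big(4n^{m/2}\sqrt{2\pi m\log n}\big)^{-1}, \tag{2}
$$
with $m=2(1-\kappa)/3$ in their theory and $m=1/2$ as the default.

### 2.2 Theoretical properties

Let $\varphi_\beta$ be the density of $N_2(\mathbf 0,\beta^2I_2)$. For a probability measure $Q$ on $\mathbb R^2$ with characteristic function $\phi_Q$, define
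$$
H(Q)=\int_{\mathbb R^2}\big|\phi_Q(\mathbf t)-e^{-\|\mathbf t\|^2/2}\big|^2\varphi_\beta(\mathbf t)\,d\mathbf t .
$$
The population screening index is $\omega_k=H(Q_k)$, where $Q_k$ is the law of $\big(\Phi^{-1}(F_k(X_k)),\Phi^{-1}(F_y(Y))\big)$.

Put
$$
K(\mathbf z,\mathbf w)=e^{-\beta^2\|\mathbf z-\mathbf w\|^2/2}=\int e^{\mathrm i\mathbf t'(\mathbf z-\mathbf w)}\varphi_\beta(\mathbf t)\,d\mathbf t .
$$
Fubini's theorem gives the familiar kernel form
$$
H(Q)=\iint K(\mathbf z,\mathbf w)\,d(Q-G)(\mathbf z)\,d(Q-G)(\mathbf w). \tag{3}
$$
Moreover,
$$
\int K(\mathbf z,\mathbf w)\,dG(\mathbf w)=\frac{1}{1+\beta^2}e^{-\frac{\beta^2}{2(1+\beta^2)}\|\mathbf z\|^2},
\qquad \iint K\,dG\,dG=\frac1{1+2\beta^2}.
$$
Thus (1) says that $\tilde\omega_k^*=H(\tilde Q_k)$, where $\tilde Q_k$ is the empirical law of $\tilde{\mathbf z}_{k1},\dots,\tilde{\mathbf z}_{kn}$.

We use the two conditions of Xue and Liang (2017), with wider ranges for the exponents.

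**(C1)** For some constants $c>0$ and $0\le\kappa<1/2$, we have $\min_{k\in D}\omega_k\ge2cn^{-\kappa}$.

**(C2)** For some constant $0\le\tau<1-2\kappa$, we have $p=O(\exp(n^\tau))$.

The following lemma, proved in the Appendix, needs neither condition. Its bound does not involve $\beta$.

**Lemma 1.** *In the setting of Section 2.1, for all $n\ge1$, $\beta>0$, $\delta_n\in(0,1/2]$ and $\varepsilon>0$,*
$$
P\Big(\max_{1\le k\le p}|\tilde\omega_k^*-\omega_k|>48\varepsilon+\frac{96}{n}+32\delta_n\Big)\le 2pn^2e^{-2n\varepsilon^2}.
$$

**Theorem 1.** *In the setting of Section 2.1, let $\beta=\beta_n$ be any positive sequence. Suppose that (C1) and (C2) hold and that $\delta_n=o(n^{-\kappa})$. Then, for all sufficiently large $n$,*
$$
P(D\subseteq\hat D)\ \ge\ 1-2pn^2\exp\Big(-\frac{c^2n^{1-2\kappa}}{1250}\Big),
$$
*and the right side tends to 1.*

*Proof.* Take $\varepsilon=cn^{-\kappa}/50$ in Lemma 1. For large $n$, we have $48\varepsilon+96/n+32\delta_n<cn^{-\kappa}$. Outside the event in the lemma, every $k\in D$ therefore satisfies
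$$
\tilde\omega_k^*>\omega_k-cn^{-\kappa}\ge cn^{-\kappa},
$$
so $D\subseteq\hat D$. The bound tends to 1 because $\log(2pn^2)=o(n^{1-2\kappa})$ by (C2). ∎

Theorem 1 contains Theorem 1 of Xue and Liang (2017), which assumes $0<\kappa<1/4$ and $0<\tau<(1-4\kappa)/3$. Indeed, $(1-4\kappa)/3<1-2\kappa$ in that range, and both choices of $m$ in (2) satisfy $m/2\ge1/4>\kappa$, so $\delta_n=o(n^{-\kappa})$. Both a fixed $\beta$ and the recommended growing $\beta$ are covered.

## 3 Discussion

We close with two remarks on the default tuning parameters. Neither is used in the proof of Theorem 1.

First, the wider range of $\kappa$ matters when $\beta$ takes its recommended value. Suppose that $Q_k\ne G$ does not vary with $n$ and has a square-integrable density $f$. By monotone convergence and Plancherel's theorem,
$$
\beta^2\omega_k\to2\pi\int(f-\varphi_1)^2\in(0,\infty)\qquad\text{as }\beta\to\infty .
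$$
For $\beta$ of order $n^{1/6}$, the index $\omega_k$ is therefore of exact order $n^{-1/3}$. Such a predictor meets the signal condition with $\kappa=1/3$, but with no $\kappa<1/4$.

Second, under (C1) and (C2), the conclusion $P(D\subseteq\hat D)\to1$ holds even if we only assume $\delta_n=o(n^{-\kappa/2})$. The default truncation satisfies this for every $\kappa<1/2$.

To prove this, let $\omega_k^\circ$ be the statistic (1) computed with truncation level $\min\{\delta_n,1/n\}$. The two truncations give the same score pair whenever $\hat F_k(x_{ki})$ and $\hat F_y(y_i)$ both lie in $[\delta_n,1-\delta_n]$. Almost surely there are no ties, so this fails for at most $4n\delta_n+2$ indices $i$. The two empirical characteristic functions thus differ by at most $8\delta_n+4/n$, and the triangle inequality in $L^2(\varphi_\beta)$ gives
$$
\max_k\Big|\sqrt{\tilde\omega_k^*}-\sqrt{\omega_k^\circ}\Big|\le8\delta_n+4/n=o(n^{-\kappa/2}).
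$$
By Lemma 1 with $\varepsilon=cn^{-\kappa}/100$, the event $\min_{k\in D}\omega_k^\circ\ge\frac32cn^{-\kappa}$ has probability tending to 1. On this event, $\min_{k\in D}\tilde\omega_k^*>cn^{-\kappa}$ for large $n$, as required.

## Appendix A Proof of Lemma 1

Fix $k$, and put
$$
(U_i,V_i)=\big(F_k(x_{ki}),F_y(y_i)\big),\qquad(\tilde U_i,\tilde V_i)=\big(\tilde F_k(x_{ki}),\tilde F_y(y_i)\big).
$$
Let $C$ be the CDF of $(U_1,V_1)$. Let $C_n$ and $\tilde C_n$ be the empirical CDFs of the pairs $(U_i,V_i)$ and $(\tilde U_i,\tilde V_i)$, respectively. We regard all three as functions on $\mathbb R^2$ and write $\Delta=\|C_n-C\|_\infty$.

Since $F_k$ and $F_y$ are continuous, $U_i$ and $V_i$ are uniform on $(0,1)$. Hence
$$
|C(u,v)-C(u',v')|\le|u-u'|+|v-v'|. \tag{4}
$$
After discarding a null set, we may assume that the $U_i$ are distinct points of $(0,1)$, and likewise the $V_i$.

**Step 1: from the statistic to a CDF.** The function $g(x)=e^{-\beta^2x^2/2}$ rises from 0 to 1 and falls back to 0, so $\int|g'|=2$. Also,
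$$
K(\mathbf z,\mathbf w)=g(z_1-w_1)\,g(z_2-w_2)=\iint 1_{\{z_1\le s,\ z_2\le t\}}\,g'(s-w_1)\,g'(t-w_2)\,ds\,dt .
$$
The CDFs of $Q_k$ and $\tilde Q_k$ at $(s,t)$ are $C(\Phi(s),\Phi(t))$ and $\tilde C_n(\Phi(s),\Phi(t))$. By Fubini's theorem, for every $\mathbf w$,
$$
\Big|\int K(\mathbf z,\mathbf w)\,d(\tilde Q_k-Q_k)(\mathbf z)\Big|\le\|\tilde C_n-C\|_\infty\Big(\int|g'|\Big)^2=4\|\tilde C_n-C\|_\infty .
$$
Since $K$ is symmetric, (3) lets us factor $H(\tilde Q_k)-H(Q_k)$ as a difference of squares. The signed measure $\tilde Q_k+Q_k-2G$ has total variation norm at most 4, so
$$
|\tilde\omega_k^*-\omega_k|=\Big|\iint K(\mathbf z,\mathbf w)\,d(\tilde Q_k-Q_k)(\mathbf z)\,d(\tilde Q_k+Q_k-2G)(\mathbf w)\Big|\le16\|\tilde C_n-C\|_\infty. \tag{5}
$$

**Step 2: from ranks to independent observations.** The $x_{ki}$ and the $U_i$ have the same ranks, so $\hat F_k(x_{ki})=C_n(U_i,1)$, while $U_i=C(U_i,1)$. Truncation moves a value by at most $\delta_n$. With $\eta=\Delta+\delta_n$, it follows that $|\tilde U_i-U_i|\le\eta$, and similarly $|\tilde V_i-V_i|\le\eta$. Therefore,
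$$
C_n(u-\eta,v-\eta)\le\tilde C_n(u,v)\le C_n(u+\eta,v+\eta).
$$
By (4), both outer terms are within $\Delta+2\eta=3\Delta+2\delta_n$ of $C(u,v)$. Now (5) gives
$$
|\tilde\omega_k^*-\omega_k|\le48\Delta+32\delta_n. \tag{6}
$$

**Step 3: a binomial bound.** Let $M$ be the maximum of $|C_n-C|$ over the grid $\{0,1/n,\dots,1\}^2$. At any point of $[0,1]^2$, the value of $C_n$ lies between its values at the lower left and upper right corners of a grid cell containing that point. By (4), $C$ varies by at most $2/n$ over the cell. Both distributions are carried by $[0,1]^2$, so
$$
\Delta\le M+2/n. \tag{7}
$$
At grid points with a zero coordinate, $C_n=C=0$. At each of the other $n^2$ grid points, $C_n$ is a binomial proportion with mean $C$. The inequality of Hoeffding (1963) states that $P(|B/n-q|>\varepsilon)\le2e^{-2n\varepsilon^2}$ when $B\sim\mathrm{Binomial}(n,q)$. Thus
$$
P(M>\varepsilon)\le2n^2e^{-2n\varepsilon^2}.
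$$
Combining this with (6) and (7), and taking a union bound over $k=1,\dots,p$, proves the lemma. ∎
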